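\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\lno}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Pinsker Curve of Tsallis Bregman Divergences\\ and Its Extension to Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
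\maketitle

\begin{abstract}
Let $D_\alpha$ be the Bregman divergence of the negative $\alpha$-Tsallis entropy on $K$ outcomes. Beretta, Cesari and Colomboni found the best constant in $D_\alpha(p\Vert q)\ge \frac12 C_{\alpha,K}\lno{p-q}_1^2$. It describes nearby distributions, and it vanishes when $\alpha>2$ and $K\ge3$. We determine the optimal lower bound on $D_\alpha$ at \emph{every} value of $\lno{p-q}_1$, for all real $\alpha$ and all $K$. For $\alpha>2$ we obtain in particular the sharp inequality
\[
D_\alpha(p\Vert q)\ge \min_{m\in\{1,\dots,K-1\}}\left\{\frac{m^{1-\alpha}}{\alpha(\alpha-1)}+\frac{(K-m)^{1-\alpha}}{\alpha}\right\}\cdot\left(\frac{\lno{p-q}_1}{2}\right)^{\alpha}.
\]
This inequality and the quadratic one extend to $K\times K$ density matrices with unchanged constants. So does the whole optimal curve, except possibly when $2<\alpha<3$ and $K\ge3$. The main matrix tool is that passing to diagonals in an eigenbasis of $A-B$ never increases the trace Bregman divergence $D_f(A\Vert B)$ if and only if $f''$ is convex.
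\end{abstract}

\section{Introduction and Related Works}

A forecaster who reports a distribution $q$ on $[K]\coloneqq\{1,\dots,K\}$, when outcomes follow $p$, pays under a smooth proper loss an excess risk that is a Bregman divergence \cite{GR}. For the Tsallis loss of order $\alpha$ this divergence is
\[
D_\alpha(p\Vert q)=\sum_{k\in[K]}\frac{p_k^\alpha+(\alpha-1)q_k^\alpha-\alpha p_kq_k^{\alpha-1}}{\alpha(\alpha-1)}\;.
\]
It is also called the $\beta$-divergence or, up to normalization, the density power divergence \cite{BHHJ}. Its limits at $\alpha=1$ and $\alpha=0$ are the Kullback--Leibler and Itakura--Saito divergences. To turn a guarantee on excess risk into one on total variation, one needs a lower bound on $D_\alpha(p\Vert q)$ in terms of $\lno{p-q}_1$.

Beretta, Cesari and Colomboni \cite{BCC} found the best quadratic bound. Writing $\theta\coloneqq\max\{\alpha-1,0\}$, their theorem says that the largest constant in
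\begin{equation}\label{eq:BCC}
D_\alpha(p\Vert q)\ge\frac{C_{\alpha,K}}2\lno{p-q}_1^2
\end{equation}
is
\begin{equation}\label{eq:C}
C_{\alpha,K}=\begin{cases}
\frac14\Bigl(\lfloor K/2\rfloor^{-\frac{\theta}{3-\alpha}}+\lceil K/2\rceil^{-\frac{\theta}{3-\alpha}}\Bigr)^{3-\alpha}&\text{if }\alpha\le2,\\[2pt]
2^{1-\max\{\alpha,3\}}&\text{if }\alpha>2,\ K=2,\\
0&\text{if }\alpha>2,\ K\ge3.
\end{cases}
\end{equation}
This constant is determined by pairs whose distance tends to zero. At large distances \eqref{eq:BCC} can lose an unbounded factor, and in the last regime it gives no information at any distance. It also leaves open the case of density matrices, which replace probability vectors in quantum information and in matrix online learning. This suggests the following question.

\begin{quote}\centering\itshape
How small can $D_\alpha$ be at a prescribed total variation distance,\\ and can noncommuting matrices make it smaller?
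\end{quote}

Theorem~\ref{thm:curve} answers the first part for all $\alpha$, all $K$ and all distances. It identifies the shape of extremal pairs (Table~\ref{tab}). What remains is a minimization over one integer and one real variable when $\alpha\le3$, and over one integer and at most three real variables when $\alpha>3$. The theorem of \cite{BCC} is recovered at small distances. Two explicit consequences are an additional fourth-order term in \eqref{eq:BCC} for $\alpha<2$ (Corollary~\ref{cor:quadratic}), and an inequality with optimal exponent and constant in the regime where \eqref{eq:BCC} is void (Theorem~\ref{thm:power}).

Theorem~\ref{thm:matrix} answers the second part negatively if $\alpha\notin(2,3)$ or $K=2$. For $2<\alpha<3$ and $K\ge3$ we do not determine the whole matrix curve. There we find its sharp power-law constant and its asymptotics at both ends, and these agree with the vector case.

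\begin{table}[t]
\centering
\caption{Extremal pairs, possibly reached as limits. The two groups are the coordinates where $p$ exceeds $q$ and the remaining ones. The overlap is the vector $\min\{p,q\}$. The last column applies to vectors and to density matrices.}\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Regime & Shape of an extremal pair & Explicit bound\\ \midrule
$\alpha\le1$ & supported on two points & quadratic plus quartic\\
$1<\alpha\le2$ & constant on each group & quadratic plus quartic\\
$2<\alpha\le3$ & overlap on a single coordinate & power $\alpha$\\
$\alpha>3$ & overlap on at most one coordinate per group & power $\alpha$\\ \bottomrule
\end{tabular}
\end{table}

\paragraph{Other Optimal Pinsker Inequalities.}
For the Kullback--Leibler divergence, the problem of the optimal curve goes back to Vajda \cite{Vajda}. It was solved in parametric form by Fedotov, Harremo\"es and Tops\o e \cite{FHT}, and the fourth-order term goes back to Kullback \cite{Kullback}. For Csisz\'ar divergences see \cite{Gilardoni,RW}. In that setting, data processing reduces the problem to two outcomes. On three or more outcomes it fails for $D_\alpha$ unless $\alpha=1$ \cite{Jiao}. For general proper losses, Bao and Takatsu \cite{BT} bound the excess risk from below through the midpoint modulus of convexity of the generator. Here the excess risk itself is minimized.

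\paragraph{Matrix Inequalities.}
For $\alpha=1$ the reduction from matrices to vectors is classical \cite{HOT,AE}; see \cite{WKS} for other quantum divergences. For $1\le\alpha\le2$ it follows from the joint convexity of $D_\alpha$ \cite{CT,PV}, so the reduction itself is not new in that range. The idea of replacing the base point of a Hessian by its diagonal in an eigenbasis of the direction is used by Ball, Carlen and Lieb \cite{BCL} and by Ricard and Xu \cite{RX}; see \cite{XZ} for recent Hessian bounds in Schatten norms. For exponential generators, and hence when $f''$ is completely monotone, the inequality in our Proposition~\ref{prop:diag} can also be read off from Stahl's description of the Bessis--Moussa--Villani measure \cite{Stahl}. Our proof is elementary and needs only convexity of $f''$, which is also necessary. Under the same condition on a smooth $f$, Hein\"avaara showed that $s\mapsto\tr f(A+sX)$ has a convex second derivative (see \cite{Hei}). Finally, Ricard \cite{Ricard} proved that
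\begin{equation}\label{eq:Ricard}
\tr\bigl[(A-B)(A^{\alpha-1}-B^{\alpha-1})\bigr]\ge\tr|A-B|^\alpha\qquad(A,B\ge0,\ \alpha\ge2).
\end{equation}
Integrating along a segment and applying H\"older's inequality gives $D_\alpha(A\Vert B)\ge\frac{K^{1-\alpha}}{\alpha(\alpha-1)}\lno{A-B}_1^\alpha$. Thus the exponent $\alpha$ was already available, with a suboptimal constant. The sharp constant needs a one-sided refinement of \eqref{eq:Ricard}, which is Proposition~\ref{prop:onesided}.

\section{The Pinsker Curve for Bregman Divergences of Tsallis Entropies}

Throughout, $K\ge2$. We write $\relint(\Delta^K)$ for the probability vectors in $\R^K$ with positive entries, and $\cS^K$ for the positive definite complex $K\times K$ matrices of trace one. Vectors are identified with diagonal matrices, and $\lno{X}_1\coloneqq\tr|X|$. The positive and negative parts of a real number or Hermitian matrix $X$ are $X_+$ and $X_-$, so that $X=X_+-X_-$.

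\begin{definition}[Bregman divergences]
Let $J$ be an open interval and $f\in C^2(J)$. For Hermitian $A,B$ with spectra in $J$, set
\[
D_f(A\Vert B)\coloneqq\tr\bigl[f(A)-f(B)-f'(B)(A-B)\bigr].
\]
For scalars we write $d_f(x,y)$. The symbols $D_\alpha$ and $d_\alpha$ refer to $J=(0,\infty)$ and
\[
f_\alpha(x)\coloneqq\frac{x^\alpha}{\alpha(\alpha-1)}\quad(\alpha\ne0,1),\qquad f_0(x)\coloneqq-\ln x,\qquad f_1(x)\coloneqq x\ln x.
\]
\end{definition}

In every case $f_\alpha''(x)=x^{\alpha-2}$, and $-\tr f_\alpha$ is the Tsallis entropy in the normalization of \cite{BCC}.

\begin{definition}[Pinsker curves]
For $t\in(0,1)$, set
\begin{align*}
L_{\alpha,K}(t)&\coloneqq\inf\bigl\{D_\alpha(p\Vert q):p,q\in\relint(\Delta^K),\ \lno{p-q}_1=2t\bigr\},\\
M_{\alpha,K}(t)&\coloneqq\inf\bigl\{D_\alpha(\rho\Vert\sigma):\rho,\sigma\in\cS^K,\ \lno{\rho-\sigma}_1=2t\bigr\}.
\end{align*}
\end{definition}

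Diagonal matrices show that $M_{\alpha,K}\le L_{\alpha,K}$. We express $L_{\alpha,K}$ through the cost of a single coordinate with gap $v\ge0$ and overlap $w>0$:
\begin{equation}\label{eq:delta}
\begin{aligned}
\delta_+(v,w)&\coloneqq d_\alpha(w+v,w)=v^2\int_0^1(1-s)(w+sv)^{\alpha-2}\diff s,\\
\delta_-(v,w)&\coloneqq d_\alpha(w,w+v)=v^2\int_0^1 s\,(w+sv)^{\alpha-2}\diff s.
\end{aligned}
\end{equation}
For $\alpha>2$ these functions extend continuously to $w=0$, with
\[
\delta_\pm(v,0)=c_\pm v^\alpha,\qquad c_+\coloneqq\frac1{\alpha(\alpha-1)},\qquad c_-\coloneqq\frac1\alpha\;.
\]

\begin{theorem}[The exact Pinsker curve]\label{thm:curve}
For every $\alpha\in\R$, $K\ge2$ and $t\in(0,1)$,
\begin{equation}\label{eq:curve}
L_{\alpha,K}(t)=\min_{m\in[K-1]}\ \inf_{0<w<1-t}\bigl\{G_m^+(t,w)+G_{K-m}^-(t,1-t-w)\bigr\},
\end{equation}
where
\begin{equation}\label{eq:G}
G_m^\pm(t,w)\coloneqq\begin{cases}
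\delta_\pm(t,w)&\text{if }\alpha\le1\text{ or }m=1,\\[2pt]
m^{1-\alpha}\,\delta_\pm(t,w)&\text{if }1<\alpha\le2,\\[2pt]
\displaystyle\min_{0\le u\le t}\Bigl\{\delta_\pm(u,w)+\frac{c_\pm(t-u)^\alpha}{(m-1)^{\alpha-1}}\Bigr\}&\text{if }\alpha>2\text{ and }m\ge2.
\end{cases}
\end{equation}
The minimization in $u$ is convex. For $\alpha\le2$ so is the minimization in $w$. For $2<\alpha\le3$ the variable $w$ can be eliminated:
\begin{equation}\label{eq:window}
L_{\alpha,K}(t)=\min_{m\in[K-1]}\ \min_{\pm}\bigl\{G_m^\pm(t,1-t)+c_\mp(K-m)^{1-\alpha}t^\alpha\bigr\}.
\end{equation}
\end{theorem}

\begin{theorem}[Density matrices]\label{thm:matrix}
If $\alpha\notin(2,3)$ or $K=2$, then $M_{\alpha,K}(t)=L_{\alpha,K}(t)$ for every $t\in(0,1)$.
\end{theorem}

The next result replaces the zero in \eqref{eq:C}. It includes matrices in the range $2<\alpha<3$.

\begin{theorem}[Sharp Pinsker inequality for $\alpha>2$]\label{thm:power}
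Let $\alpha>2$ and
\[
\Lambda_{\alpha,K}\coloneqq\min_{m\in[K-1]}\bigl\{c_+m^{1-\alpha}+c_-(K-m)^{1-\alpha}\bigr\}.
\]
For all $\rho,\sigma\in\cS^K$,
\begin{equation}\label{eq:power}
D_\alpha(\rho\Vert\sigma)\ge2^{-\alpha}\Lambda_{\alpha,K}\lno{\rho-\sigma}_1^\alpha .
\end{equation}
The constant is optimal already for vectors, since $L_{\alpha,K}(t)\to\Lambda_{\alpha,K}$ as $t\to1$. If $K\ge3$, then moreover $L_{\alpha,K}(t)\le\Lambda_{\alpha,K-1}t^\alpha$ for all $t$, and
\begin{equation}\label{eq:local}
\lim_{t\to0}\frac{M_{\alpha,K}(t)}{t^\alpha}=\lim_{t\to0}\frac{L_{\alpha,K}(t)}{t^\alpha}=\Lambda_{\alpha,K-1}.
\end{equation}
In particular, for $K\ge3$ no exponent smaller than $\alpha$ admits a positive constant.
\end{theorem}

For example, when $\alpha=K=3$ the sharp inequality is $D_3(\rho\Vert\sigma)\ge\frac1{32}\lno{\rho-\sigma}_1^3$, and the constant improves to $\frac1{16}$ in the limit of small distances.

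\begin{corollary}[Quadratic and quartic terms]\label{cor:quadratic}
\leavevmode
\begin{enumerate}
\item For all $\alpha\in\R$ and $K\ge2$, we have $L_{\alpha,K}(t)/(2t^2)\to C_{\alpha,K}$ as $t\to0$, and \eqref{eq:BCC} holds on all of $\cS^K$. Hence $C_{\alpha,K}$ is the exact strong convexity constant of $\tr f_\alpha$ on $\cS^K$ in the trace norm.
\item For $\alpha\le2$ and $\rho,\sigma\in\cS^K$,
\begin{equation}\label{eq:quartic}
D_\alpha(\rho\Vert\sigma)\ge\frac{C_{\alpha,K}}2\lno{\rho-\sigma}_1^2+\frac{(2-\alpha)(3-\alpha)}{72}\,\overline C_{\alpha,K}\lno{\rho-\sigma}_1^4,
\end{equation}
where $\overline C_{\alpha,K}\coloneqq2^{1-\alpha}$ for $\alpha\le1$ and $\overline C_{\alpha,K}\coloneqq K^{1-\alpha}$ for $1<\alpha\le2$. If $\alpha\le1$ or $K$ is even, the fourth-order coefficient cannot be increased, even for vectors.
\end{enumerate}
\end{corollary}

At $\alpha=1$, \eqref{eq:quartic} has the classical coefficients $\frac12$ and $\frac1{36}$. The following remarks are proved in Appendix~\ref{app}.

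\begin{remark}\label{r:invert}
The function $L_{\alpha,K}$ is strictly increasing. An excess risk of at most $L_{\alpha,K}(t)$ therefore guarantees total variation at most $t$. No larger threshold does.
\end{remark}

\begin{remark}\label{r:IS}
For $\alpha\le1$ the curve does not depend on $K$. It tends to $+\infty$ as $t\to1$, whereas the right side of \eqref{eq:BCC} stays bounded. For the Itakura--Saito divergence it is parametrized by $r>1$ as
\[
t=\frac{r^3-1}{(1+r)(1+r^2)},\qquad L_{0,K}(t)=\frac{(1+r)(1+r^3)}{r(1+r^2)}-2-\ln\frac{r(1+r)^2}{(1+r^2)^2}\;.
\]
\end{remark}

\begin{remark}\label{r:gap}
For fixed $\alpha>2$, we have $\Lambda_{\alpha,K}\sim(c_+^{1/\alpha}+c_-^{1/\alpha})^\alpha K^{1-\alpha}$ as $K\to\infty$. In the case left out of Theorem~\ref{thm:matrix}, the ratio $L_{\alpha,K}(t)/M_{\alpha,K}(t)$ tends to $1$ as $t\to0$, as $t\to1$, and uniformly in $t$ as $K\to\infty$.
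\end{remark}

\section{Geometric Intuition Behind the Proofs}

A pair at total variation $t$ consists of a surplus of mass $t$, a deficit of mass $t$, and an overlap of mass $1-t$. Once we decide how many coordinates and how much overlap go with the surplus, the problem splits into two allocation problems, one for each group of coordinates.

For $\alpha\le2$, overlap lowers the curvature $x^{\alpha-2}$. The Cauchy--Schwarz inequality solves the allocation problem at each point of the segment from $q$ to $p$, and the same allocation is optimal along the whole segment. It concentrates the mass for $\alpha\le1$ and spreads it for $1<\alpha\le2$, as in the infinitesimal analysis of \cite{BCC}.

For $\alpha>2$, overlap raises the curvature, and the cost is not jointly convex in gap and overlap. Its Legendre transform in the gap, however, is convex in the overlap. This allows us to move all the overlap of a group onto one coordinate. At small $t$, one coordinate stores the overlap and carries almost no gap, which explains the index $K-1$ in \eqref{eq:local}. Near $t=1$ there is almost no overlap to store, and all $K$ coordinates are available.

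For matrices, taking diagonals in an eigenbasis of $\rho-\sigma$ preserves the trace distance. This one operation decreases the divergence whenever $x^{\alpha-2}$ is convex. For $2<\alpha<3$ the function is concave and the inequality is reversed, so that range needs separate arguments.

\section{Toward the Proofs: Useful Results}

We start with the allocation problem for one group.

\begin{lemma}[Optimal allocation]\label{lem:group}
For $\alpha\in\R$, an integer $m\ge1$, $t,w>0$ and either sign,
\[
\inf\Bigl\{\sum_{k\in[m]}\delta_\pm(v_k,w_k):v_k\ge0,\ w_k>0,\ \sum_kv_k=t,\ \sum_kw_k=w\Bigr\}=G_m^\pm(t,w).
\]
\end{lemma}

\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$.

Suppose that $\alpha\le2$, so that $G_m^\pm=m^{-\theta}\delta_\pm$. Fix $s\in[0,1]$ and put $\gamma_k\coloneqq w_k+sv_k$. Then $\sum_k\gamma_k^{2-\alpha}\le m^\theta(w+st)^{2-\alpha}$, by superadditivity of $x^{2-\alpha}$ if $\alpha\le1$ and by its concavity if $1<\alpha\le2$. The Cauchy--Schwarz inequality gives
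\[
\sum_kv_k^2\gamma_k^{\alpha-2}\ge\frac{t^2}{\sum_k\gamma_k^{2-\alpha}}\ge m^{-\theta}t^2(w+st)^{\alpha-2}.
\]
Integrating against $1-s$ or $s$ proves the lower bound, by \eqref{eq:delta}. For $1<\alpha\le2$ it is attained at $v_k=t/m$, $w_k=w/m$. For $\alpha\le1$ it is approached with $v=(t,0,\dots,0)$ and $w_1\to w$.

Suppose now that $\alpha>2$. For $z\ge0$, the derivatives
\begin{equation}\label{eq:der}
\partial_v\delta_+(v,z)=\frac{(z+v)^{\alpha-1}-z^{\alpha-1}}{\alpha-1},\qquad\partial_v\delta_-(v,z)=v(z+v)^{\alpha-2}
\end{equation}
are increasing bijections of $[0,\infty)$ as functions of $v$. Let $U_\pm(\cdot,z)$ be their inverses. For each $\lambda>0$, both functions $U_\pm(\lambda,\cdot)$ are convex on $[0,\infty)$. Indeed,
\[
U_+(\lambda,z)=\bigl(z^{\alpha-1}+(\alpha-1)\lambda\bigr)^{1/(\alpha-1)}-z
\]
is convex by Minkowski's inequality. The epigraph of $U_-(\lambda,\cdot)$ is
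\[
\bigl\{(z,v):z\ge0,\ v>0,\ \ln v+(\alpha-2)\ln(z+v)\ge\ln\lambda\bigr\},
\]
which is a superlevel set of a concave function.

Fix a sign and omit it from the notation. The function $\Phi(\lambda,z)\coloneqq\int_0^\lambda U(r,z)\diff r$ is convex in $z$. Young's inequality states that $\delta(v,z)\ge\lambda v-\Phi(\lambda,z)$, with equality at $v=U(\lambda,z)$. By continuity we can choose $\lambda>0$ with
\[
U(\lambda,w)+(m-1)U(\lambda,0)=t.
\]
Set $u\coloneqq U(\lambda,w)\in[0,t]$. Convexity gives $\Phi(\lambda,w_k)\le\frac{w_k}w\Phi(\lambda,w)+(1-\frac{w_k}w)\Phi(\lambda,0)$. Hence every admissible allocation satisfies
\begin{align*}
\sum_k\delta(v_k,w_k)&\ge\lambda t-\sum_k\Phi(\lambda,w_k)\ge\lambda t-\Phi(\lambda,w)-(m-1)\Phi(\lambda,0)\\
&=\delta(u,w)+(m-1)\,\delta\Bigl(\frac{t-u}{m-1},0\Bigr)\ge G_m(t,w).
\end{align*}
Conversely, for any $u\in[0,t]$, take $v_1=u$ and $v_k=(t-u)/(m-1)$ for $k\ge2$, and let $w_1\to w$. The cost tends to the expression minimized in \eqref{eq:G}.
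\end{proof}

We turn to matrices. Let $A,X$ be Hermitian, and let $A$ have orthonormal eigenvectors $u_i$ with eigenvalues $\lambda_i\in J$. For continuous $\phi\colon J\to\R$, define
\begin{equation}\label{eq:Q}
Q_\phi(A;X)\coloneqq\sum_{i,j}|\langle u_i,Xu_j\rangle|^2\int_0^1\phi\bigl(r\lambda_i+(1-r)\lambda_j\bigr)\diff r.
\end{equation}
For $f\in C^2(J)$, the Daleckii--Krein formula \cite[Section~V.3]{Bhatia} shows that the second derivative of $s\mapsto\tr f(A+sX)$ at $0$ is $Q_{f''}(A;X)$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
D_f(A\Vert B)=\int_0^1(1-s)\,Q_{f''}(B+sX;X)\diff s,\qquad X\coloneqq A-B.
\end{equation}

\begin{lemma}[Diagonal bound for the Hessian]\label{lem:hessian}
If $\phi$ is convex on $J$, $A$ is Hermitian with spectrum in $J$, and $X=\diag(x_1,\dots,x_K)$ is real, then
\[
Q_\phi(A;X)\ge\sum_{k\in[K]}x_k^2\,\phi(A_{kk}).
\]
\end{lemma}

\begin{proof}
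Both sides are linear in $\phi$. They are continuous under uniform convergence on the interval $[\min_i\lambda_i,\max_i\lambda_i]$, which contains every $A_{kk}$. Both equal $\tr X^2$ for $\phi=1$, and both equal $\tr AX^2$ for $\phi(x)=x$. The piecewise linear interpolants of $\phi$ are affine functions plus nonnegative combinations of functions $|x-c|$. After replacing $A$ by $A-cI$, it therefore suffices to treat $\phi(x)=|x|$.

We claim that, for real $a,b$ and complex $y,z$,
\begin{equation}\label{eq:scalar}
|y+z|^2\int_0^1|ra+(1-r)b|\diff r\ge\frac{a+b}2\bigl(|y|^2-|z|^2\bigr)+\bigl(|a|+|b|\bigr)\operatorname{Re}(y\bar z).
\end{equation}
If $ab\ge0$, the integral is $(|a|+|b|)/2$, and the claim follows by expanding $|y+z|^2$. Otherwise we may assume by symmetry that $a>0>b$. The integral is then $(a^2+b^2)/(2(a-b))$, and the left side minus the right side equals $|by+az|^2/(a-b)\ge0$.

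Write $X=Y+Z$, where $Y$ retains the entries $x_k$ with $A_{kk}\ge0$ and $Z$ retains the others. Then $YZ=ZY=0$. Apply \eqref{eq:scalar} with $a=\lambda_i$, $b=\lambda_j$, $y=\langle u_i,Yu_j\rangle$ and $z=\langle u_i,Zu_j\rangle$. Summing over $i,j$ yields
\[
Q_{|\cdot|}(A;X)\ge\tr\bigl[A(Y^2-Z^2)\bigr]+\tr\bigl[|A|(YZ+ZY)\bigr]=\sum_kx_k^2|A_{kk}|.\qedhere
\]
\end{proof}

\begin{proposition}[Reduction to diagonals]\label{prop:diag}
For $f\in C^2(J)$, the following are equivalent.
\begin{enumerate}
\item The function $f''$ is convex.
\item For all Hermitian $A,B$ of the same size with spectra in $J$, and every orthonormal eigenbasis $(e_k)$ of $A-B$,
\[
D_f(A\Vert B)\ge\sum_kd_f\bigl(\langle e_k,Ae_k\rangle,\langle e_k,Be_k\rangle\bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Assume that $f''$ is convex, and write $A-B=\diag(x_1,\dots,x_K)$ in the basis $(e_k)$. By \eqref{eq:taylor} and Lemma~\ref{lem:hessian},
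\[
D_f(A\Vert B)\ge\sum_kx_k^2\int_0^1(1-s)f''(B_{kk}+sx_k)\diff s=\sum_kd_f(A_{kk},B_{kk}).
\]
For the converse, given $a,b\in J$, take $B=\frac12\bigl(\begin{smallmatrix}a+b&a-b\\a-b&a+b\end{smallmatrix}\bigr)$, $A=B+\varepsilon I$ and the standard basis. Dividing the inequality by $\varepsilon^2/2$ and letting $\varepsilon\to0$ gives $f''(a)+f''(b)\ge2f''(\frac{a+b}2)$. Since $f''$ is continuous, it is convex.
\end{proof}

The next inequality implies \eqref{eq:Ricard} for matrices: add it to its version with $A$ and $B$ exchanged, and use $c_++c_-=1/(\alpha-1)$.

\begin{proposition}[A one-sided form of Ricard's inequality]\label{prop:onesided}
For $\alpha>2$ and positive definite $A,B$,
\[
D_\alpha(A\Vert B)\ge c_+\tr(A-B)_+^\alpha+c_-\tr(A-B)_-^\alpha.
\]
\end{proposition}

\begin{proof}
Let $x_1\ge\dots\ge x_K$ be the eigenvalues of $X\coloneqq A-B$. For $\alpha\ge3$, apply Proposition~\ref{prop:diag} and the bound $\delta_\pm(v,w)\ge c_\pm v^\alpha$, which follows from \eqref{eq:delta}.

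Let $2<\alpha<3$. For $\tau>0$, put $g_\tau(x)\coloneqq x^2/2+\tau^2\ln(x+\tau)$. Then $g_\tau''(x)=1-\tau^2/(x+\tau)^2\ge0$ on $[0,\infty)$. By scaling, there is $\kappa>0$ such that
\begin{equation}\label{eq:mixture}
x^{\alpha-2}=\kappa\int_0^\infty g_\tau''(x)\,\tau^{\alpha-3}\diff\tau\qquad(x\ge0).
\end{equation}
The integral converges because $2<\alpha<3$.

Fix $\tau$, and let $\mu_1\ge\dots\ge\mu_K$ be the eigenvalues of $(B+\tau I)^{-1/2}(A+\tau I)(B+\tau I)^{-1/2}$. With $\chi(\mu)\coloneqq\mu-1-\ln\mu$, we have
\[
D_{g_\tau}(A\Vert B)=\tfrac12\tr X^2-\tau^2D_0(A+\tau I\Vert B+\tau I)=\sum_k\bigl(\tfrac12x_k^2-\tau^2\chi(\mu_k)\bigr).
\]
We compare $\mu_k$ with $x_k$ as in Ostrowski's theorem \cite{Ostrowski}. For a unit vector $u$ and $\xi\coloneqq\langle u,Xu\rangle$, positivity of $A$ and $B$ gives
\[
\frac\tau{\tau+\xi_-}\le\frac{\tau+\langle u,Au\rangle}{\tau+\langle u,Bu\rangle}\le\frac{\tau+\xi_+}\tau\;.
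\]
Both outer terms are continuous nondecreasing functions of $\xi$. Take the minimum over unit vectors in a $k$-dimensional subspace, and then the maximum over such subspaces. By the Courant--Fischer theorem,
\[
\frac\tau{\tau+(x_k)_-}\le\mu_k\le\frac{\tau+(x_k)_+}\tau\;.
\]
Thus $\mu_k$ lies between $1$ and $\mu_k^*\coloneqq(\tau+(x_k)_+)/(\tau+(x_k)_-)$. As $\chi$ decreases on $(0,1]$ and increases on $[1,\infty)$, we get $\chi(\mu_k)\le\chi(\mu_k^*)$. Therefore
\[
D_{g_\tau}(A\Vert B)\ge\sum_kd_{g_\tau}\bigl((x_k)_+,(x_k)_-\bigr)=\sum_kx_k^2\int_0^1(1-s)\,g_\tau''\bigl((x_k)_-+sx_k\bigr)\diff s.
\]
Integrate against $\kappa\tau^{\alpha-3}\diff\tau$. By \eqref{eq:taylor}, \eqref{eq:mixture} and Tonelli's theorem, the left side becomes $D_\alpha(A\Vert B)$. The $k$-th term on the right becomes $c_+(x_k)_+^\alpha+c_-(x_k)_-^\alpha$.
\end{proof}

The last lemma handles $2\times2$ matrices in the range not covered by Proposition~\ref{prop:diag}.

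\begin{lemma}[The two-dimensional case]\label{lem:qubit}
If $2<\alpha<3$, $\rho,\sigma\in\cS^2$ and $\lno{\rho-\sigma}_1=2t$, then
\[
D_\alpha(\rho\Vert\sigma)\ge c_+\bigl(t^\alpha+(1-t)^\alpha-1+\alpha t\bigr).
\]
\end{lemma}

\begin{proof}
The Bloch parametrization identifies $\cS^2$ affinely with the open Euclidean unit ball of $\R^3$. If $a,b$ represent $\rho,\sigma$, then $\rho$ has eigenvalues $(1\pm|a|)/2$, and $\ell\coloneqq|a-b|=2t$. Hence $\tr f_\alpha(\rho)=F(|a|)$, where
\[
F(x)\coloneqq c_+\Bigl[\Bigl(\frac{1+x}2\Bigr)^\alpha+\Bigl(\frac{1-x}2\Bigr)^\alpha\Bigr]=2^{1-\alpha}c_+\sum_{k\ge0}\binom\alpha{2k}x^{2k}.
\]
The coefficients are $O(k^{-\alpha-1})$, so the series can be differentiated termwise on $[-1,1]$. They are negative for $k\ge2$.

Put $x\coloneqq|a|$ and $y\coloneqq|b|$, so that $|x-y|\le\ell\le x+y$. Since $2\langle b,a-b\rangle=x^2-y^2-\ell^2$, the Bregman divergence of $|\cdot|^{2k}$ at $(a,b)$ is
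\[
E_k(x,y)\coloneqq x^{2k}-y^{2k}-ky^{2k-2}(x^2-y^2-\ell^2).
\]
We claim that
\begin{equation}\label{eq:Ek}
E_k(x,y)\le(1-\ell)^{2k}-1+2k\ell.
\end{equation}
For $k=1$ both sides equal $\ell^2$. Let $k\ge2$. If $x>y$, then
\[
E_k(y,x)-E_k(x,y)\ge k(x^{2k-2}+y^{2k-2})(x^2-y^2)-2(x^{2k}-y^{2k})\ge0,
\]
by the trapezoid inequality for the convex function $kz^{k-1}$ on $[y^2,x^2]$. The constraints on $x,y$ are symmetric, so we may assume that $x\le y$. Then $|y-\ell|\le x\le y$. As $E_k(\cdot,y)$ is nonincreasing on $[0,y]$,
\[
E_k(x,y)\le E_k(|y-\ell|,y)=(y-\ell)^{2k}-y^{2k}+2k\ell y^{2k-1}.
\]
The derivative of the last expression in $y$ is $2k(2k-1)\int_{y-\ell}^y(y^{2k-2}-z^{2k-2})\diff z$, which is nonnegative for $y\ge\ell/2$. Since $\ell/2\le y\le1$, this proves \eqref{eq:Ek}.

Multiplying by the coefficients of $F$ and summing gives $D_\alpha(\rho\Vert\sigma)\ge F(1-\ell)-F(1)+\ell F'(1)$, which is the stated bound.
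\end{proof}

\section{The Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Let $p,q\in\relint(\Delta^K)$ satisfy $\lno{p-q}_1=2t$. Set $P\coloneqq\{k:p_k>q_k\}$, $v_k\coloneqq|p_k-q_k|$ and $w_k\coloneqq\min\{p_k,q_k\}$. Then $1\le|P|\le K-1$ and
\begin{equation}\label{eq:alloc}
v_k\ge0,\qquad w_k>0,\qquad\sum_{k\in P}v_k=\sum_{k\notin P}v_k=t,\qquad\sum_{k\in[K]}w_k=1-t.
\end{equation}
Moreover,
\begin{equation}\label{eq:cost}
D_\alpha(p\Vert q)=\sum_{k\in P}\delta_+(v_k,w_k)+\sum_{k\notin P}\delta_-(v_k,w_k).
\end{equation}
Conversely, any data satisfying \eqref{eq:alloc} define a pair in $\relint(\Delta^K)$ at distance $2t$ with cost \eqref{eq:cost}. It suffices to take $(p_k,q_k)=(w_k+v_k,w_k)$ on $P$ and $(p_k,q_k)=(w_k,w_k+v_k)$ elsewhere. Once $m=|P|$ and $w=\sum_{k\in P}w_k$ are fixed, the two sums in \eqref{eq:cost} can be minimized independently. Lemma~\ref{lem:group} now gives \eqref{eq:curve}.

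Convexity in $u$ follows from \eqref{eq:der}. For $\alpha\le2$, convexity in $w$ follows from \eqref{eq:delta}. For $2<\alpha\le3$, the same formula shows that $\delta_\pm(u,\cdot)$ is concave. Then $G_m^\pm(t,\cdot)$ is concave, being a minimum of concave functions, and it is continuous on $[0,1-t]$. The infimum in \eqref{eq:curve} is thus the smaller of the two endpoint values. Since $G_n^\pm(t,0)=c_\pm n^{1-\alpha}t^\alpha$, we obtain \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Let $\rho,\sigma\in\cS^K$ satisfy $\lno{\rho-\sigma}_1=2t$. We must show that $D_\alpha(\rho\Vert\sigma)\ge L_{\alpha,K}(t)$.

\smallskip\noindent\textbf{Case $\alpha\notin(2,3)$.}
Let $p,q\in\relint(\Delta^K)$ be the diagonals of $\rho,\sigma$ in an orthonormal eigenbasis of $\rho-\sigma$. Then $p-q$ lists the eigenvalues of $\rho-\sigma$, so $\lno{p-q}_1=2t$. Since $x^{\alpha-2}$ is convex, Proposition~\ref{prop:diag} gives $D_\alpha(\rho\Vert\sigma)\ge D_\alpha(p\Vert q)\ge L_{\alpha,K}(t)$.

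\smallskip\noindent\textbf{Case $2<\alpha<3$, $K=2$.}
The lower bound of Lemma~\ref{lem:qubit} equals $\delta_-(t,1-t)+c_+t^\alpha$. This is at least $L_{\alpha,2}(t)$ by \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $X\coloneqq\rho-\sigma$ and $\lno X_1=2t>0$. Suppose that $X$ has $m$ positive and $n$ negative eigenvalues. As $\tr X_+=\tr X_-=t$, we have $m,n\ge1$ and $m+n\le K$. Proposition~\ref{prop:onesided} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
D_\alpha(\rho\Vert\sigma)\ge\bigl(c_+m^{1-\alpha}+c_-n^{1-\alpha}\bigr)t^\alpha\ge\Lambda_{\alpha,K}t^\alpha,
\end{equation}
which is \eqref{eq:power}.

For sharpness, let $m$ attain $\Lambda_{\alpha,K}$. In \eqref{eq:alloc}, take $|P|=m$, gaps that are constant on each group, and $w_k=(1-t)/K$. The cost \eqref{eq:cost} tends to $\Lambda_{\alpha,K}$ as $t\to1$. Together with \eqref{eq:jensen}, this shows that $L_{\alpha,K}(t)\to\Lambda_{\alpha,K}$.

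Now let $K\ge3$. Distribute the gaps in the same way over the first $K-1$ coordinates, using a split that attains $\Lambda_{\alpha,K-1}$. Set $v_K=0$ and let $w_K\to1-t$. This proves that
\[
M_{\alpha,K}(t)\le L_{\alpha,K}(t)\le\Lambda_{\alpha,K-1}t^\alpha.
\]

For the lower bound in \eqref{eq:local}, let $\xi$ be the least absolute value of an eigenvalue of $X$. Every $A\in\cS^K$ has an eigenvalue $\lambda_i\ge1/K$. Keep only that index $i$ in \eqref{eq:Q}, and use $r\lambda_i+(1-r)\lambda_j\ge r/K$. This gives
\[
Q_{f_\alpha''}(A;X)\ge\frac{K^{2-\alpha}}{\alpha-1}\lno{Xu_i}_2^2\ge\frac{K^{2-\alpha}}{\alpha-1}\,\xi^2.
\]
By \eqref{eq:taylor}, $D_\alpha(\rho\Vert\sigma)\ge K^{2-\alpha}\xi^2/(2\alpha-2)$. In the infimum defining $M_{\alpha,K}(t)$, we may restrict to pairs with $D_\alpha(\rho\Vert\sigma)\le2\Lambda_{\alpha,K-1}t^\alpha$. For these pairs $\xi\le Nt^{\alpha/2}$, where $N$ depends only on $\alpha$ and $K$.

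Take $t$ so small that $Nt^{\alpha/2}<t$, and discard an eigenvalue of $X$ of absolute value $\xi$. Among the remaining $K-1$ eigenvalues, the positive ones and the negative ones each have total absolute value at least $t-\xi>0$. The argument for \eqref{eq:jensen} then yields
\[
D_\alpha(\rho\Vert\sigma)\ge\Lambda_{\alpha,K-1}(t-\xi)^\alpha\ge\Lambda_{\alpha,K-1}t^\alpha\bigl(1-Nt^{\alpha/2-1}\bigr)^\alpha.
\]
Since $\alpha>2$, this proves \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quadratic}]
If $\alpha>2$ and $K\ge3$, then $C_{\alpha,K}=0$, and the first assertion follows from Theorem~\ref{thm:power}. In all other cases $M_{\alpha,K}=L_{\alpha,K}$, so it suffices to study \eqref{eq:curve}.

We regard the Taylor weight as a probability density, a familiar device in proofs of Pinsker's inequality (see, e.g., \cite{Schmitt}). Let $S$ have density $2(1-s)$ on $[0,1]$. Its mean is $1/3$ and its variance is $1/18$. Substituting $1-s$ for $s$ in the integral for $\delta_-$, we can write \eqref{eq:curve}, for $\alpha\le2$ or $K=2$, as
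\begin{equation}\label{eq:h}
L_{\alpha,K}(t)=\frac{t^2}2\min_{m\in[K-1]}\inf_{0<w<1-t}\E\,h_m(w+tS),\qquad h_m(z)\coloneqq\frac{z^{\alpha-2}}{m^\theta}+\frac{(1-z)^{\alpha-2}}{(K-m)^\theta}\;.
\end{equation}
Thus $L_{\alpha,K}(t)/(2t^2)\ge\frac14\min_m\inf_{(0,1)}h_m$. Fixing $m$ and $w$ and letting $t\to0$ shows that this lower bound is also the limit at $0$.

If $K=2$ and $\alpha>2$, then $\inf h_1=\min\{1,2^{3-\alpha}\}=4C_{\alpha,2}$. For $\alpha\le2$, we use the following consequence of H\"older's inequality, also used in \cite{BCC}:
\begin{equation}\label{eq:holder}
\inf_{0<z<1}\bigl\{az^{-r}+b(1-z)^{-r}\bigr\}=\bigl(a^{\frac1{r+1}}+b^{\frac1{r+1}}\bigr)^{r+1}\qquad(a,b>0,\ r\ge0).
\end{equation}
For $e\ge0$, the function $m\mapsto m^{-e}+(K-m)^{-e}$ is convex and symmetric about $K/2$. Taking $r=2-\alpha$ therefore gives $\min_m\inf h_m=4C_{\alpha,K}$. This proves the first assertion.

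For the second, apply \eqref{eq:holder} with $r=4-\alpha$ and use the same convexity. For every $m$ and $z$,
\[
h_m''(z)\ge(2-\alpha)(3-\alpha)\,2^{5-\alpha}(K/2)^{-\theta}=16(2-\alpha)(3-\alpha)\overline C_{\alpha,K}\eqqcolon H.
\]
Expanding around the mean $w+t/3$ gives $\E\,h_m(w+tS)\ge4C_{\alpha,K}+Ht^2/36$. Hence
\[
L_{\alpha,K}(t)\ge2C_{\alpha,K}t^2+\frac H{72}t^4,
\]
which is \eqref{eq:quartic}. If $\alpha\le1$ or $K$ is even, take $m=\lfloor K/2\rfloor$. Then $h_m(\frac12)=4C_{\alpha,K}$ and $h_m''(\frac12)=H$. For small $t$, the choice $w=\frac12-\frac t3$ in \eqref{eq:h} gives $L_{\alpha,K}(t)\le2C_{\alpha,K}t^2+Ht^4/72+O(t^5)$. So the fourth-order coefficient is optimal.
\end{proof}

\section{Conclusion}

The optimal conversion from Tsallis excess risk to total variation is given by Theorem~\ref{thm:curve} for every order, alphabet size and distance. The quadratic constants of \cite{BCC} describe this curve at the origin. Where they vanish, the curve has order $t^\alpha$, with sharp global constant $\Lambda_{\alpha,K}$ and sharp local constant $\Lambda_{\alpha,K-1}$. All these constants are unchanged for density matrices. It remains open whether $M_{\alpha,K}(t)=L_{\alpha,K}(t)$ for every $t$ when $2<\alpha<3$ and $K\ge3$.

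\appendix
\section{Proofs of the Remarks}\label{app}

\begin{proof}[Proof of Remark~\ref{r:invert}]
For $0<\lambda<1$, convexity in the first argument gives $D_\alpha(q+\lambda(p-q)\Vert q)\le\lambda D_\alpha(p\Vert q)$. Thus $L_{\alpha,K}(\lambda t)\le\lambda L_{\alpha,K}(t)$. The curve is positive by \eqref{eq:power} and \eqref{eq:quartic}, so it is strictly increasing. If $\eta>L_{\alpha,K}(t)$, some interior pair at distance $2t$ has divergence less than $\eta$. Moving $p$ slightly in the direction $p-q$ increases the distance and keeps the divergence below $\eta$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:IS}]
For $\alpha\le1$, formula \eqref{eq:curve} reduces to the case $K=2$. It also gives $L_{\alpha,K}(t)\ge\delta_+(t,1-t)$. This tends to $+\infty$ by Fatou's lemma, because $\int_0^1(1-s)s^{\alpha-2}\diff s=+\infty$.

For $\alpha=0$, write $q=(w,1-w)$ and $p=(w+t,1-w-t)$. The derivative in $w$ of the convex objective is $t^2/(q_2^2p_2)-t^2/(q_1^2p_1)$. It vanishes at $q=(1,r)/(1+r)$, $p=(r^2,1)/(1+r^2)$, so this pair is optimal for $t=p_1-q_1$. This value of $t$ ranges over $(0,1)$ as $r$ ranges over $(1,\infty)$. Substitution gives the stated formulas.
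\end{proof}

\begin{proof}[Proof of Remark~\ref{r:gap}]
The number $K^{\alpha-1}\Lambda_{\alpha,K}$ is the minimum of $c_+z^{1-\alpha}+c_-(1-z)^{1-\alpha}$ over the grid $z=m/K$, $m\in[K-1]$. It converges to the infimum over $(0,1)$, which is given by \eqref{eq:holder}. By Theorem~\ref{thm:power},
\[
1\le\frac{L_{\alpha,K}(t)}{M_{\alpha,K}(t)}\le\frac{L_{\alpha,K}(t)}{\Lambda_{\alpha,K}t^\alpha}\le\frac{\Lambda_{\alpha,K-1}}{\Lambda_{\alpha,K}}\;.
\]
The last ratio tends to $1$ as $K\to\infty$, and the preceding one tends to $1$ as $t\to1$. The limit as $t\to0$ follows from \eqref{eq:local}.
\end{proof}

\end{document}
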